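\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{asm}[thm]{Assumption}

\newcommand{\Real}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bX}{\mathbf X}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\val}[1]{\overline{#1}}
\newcommand{\low}[1]{\underline{#1}}

\begin{document}

\title[Fake Experience in Stochastic Games]{Optimistic Fake Experience Leads to Sample-Efficient Learning in Realizable Stochastic Games without Resets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study an agent that plays an unknown zero-sum stochastic game along a single trajectory, against an adaptive opponent whose actions it never sees. We assume that the game is unichain, and that a known finite class $\cF$ with range $[0,D]$ approximates the differential action values of every pair of stationary randomized policies within a known error $\xi$. The agent also has a private sample of unlabeled states. Their distribution covers, up to a factor $C$, the stationary distributions of one good policy against all stationary opponents. We turn this sample into optimistic fake experience and prove that (i) after $\widetilde O(C|A|D^4\log|\cF|/\epsilon^5)$ steps, where $A$ is the agent's action set, the average reward is at least the security level of that policy minus $\epsilon+3\xi$; (ii) $\widetilde O(CD\log|\cF|/\epsilon^2)$ unlabeled states are enough; (iii) neither bound involves the number of states or of opponent actions, and no Bellman completeness, rank or eluder condition is needed. The running time is polynomial in $|\cF|$, not in $\log|\cF|$.
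\end{abstract}

\maketitle

\section{Introduction}

An agent can be made to explore by giving it false memories of success. R-max \cite{BT02} uses this device to reach the safe average reward of a finite stochastic game from a single trajectory. Szita and L\H{o}rincz \cite{SL09} carry it over to factored Markov decision processes (MDPs). Their algorithm, FOIM, records one fake transition to a ``Garden of Eden'' in each row of each transition table. It then acts greedily on an approximate value function that is fitted on a random sample of states. Their aim is a learner that is limited only by the quality of its function approximator.

Both algorithms need small tables in which to write the fake experience. We ask what can be done when there are no tables, and the agent has only a class of value functions. Then a single rewarding path in a large tree cannot be found in polynomial time, so some side information is necessary. The classical remedy is to restart the process from a distribution that covers a good policy \cite{KL02,BKNS03}. This requires a simulator, and it is of little use against an opponent who may behave differently in the next trial.

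We show that it is enough to have \emph{seen} states from such a distribution. The two ingredients of FOIM merge into one: the sampled states are where the fake experience is written. They carry no actions, rewards or successors. They need not come from any policy, and most of them may be unreachable.

Our algorithm, \emph{optimistic quantile learning} (OQL), keeps weights on candidate value functions and prices each state by an upper quantile of their predictions. It follows the greedy strategy of a candidate that predicts at least this price, with a little uniform noise. Real experience takes weight away from candidates that promised too much. Fake experience gives weight to candidates whose promises at the sampled states are being ignored.

Suppose that the game is unichain and that the class approximates the values of all stationary policy pairs. We prove that OQL then competes with every policy that the sampling distribution covers against all stationary opponents. The number of steps is polynomial, the process is never restarted, and the opponent is adaptive and unobserved. The approximation error enters the loss with coefficient $3$, whatever the coverage constant and the size of the class. We know of no earlier guarantee for this setting with a general class of value functions.

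Section~\ref{s:notation} fixes the model and Section~\ref{s:lit} discusses earlier work. Section~\ref{s:blocks} presents the components of OQL, and Section~\ref{s:main} gives the algorithm and its guarantee. The main theorem is proved in full in the appendix.

\section{Basic concepts and notations}\label{s:notation}

A stochastic game has a finite state set $\bX$ and finite action sets $A$ for the agent and $B$ for the opponent. In state $\bx_t$ the players choose $a_t$ and $b_t$ simultaneously. A reward $r_t\in[0,1]$ and the next state are then drawn from a law that depends only on $z=(\bx_t,a_t,b_t)$. The mean reward is $R(z)$ and the next state has distribution $P(\cdot\mid z)$. The initial state is arbitrary. An MDP is the case $|B|=1$.

The agent does not know $R$ or $P$. It observes states and rewards, but never $b_t$. The opponent may know the game, the agent's algorithm and all past play. It does not see the agent's random draws, and these include the sample of states introduced below.

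We write $(PV)(z)=\sum_{\by}P(\by\mid z)V(\by)$ and $c_+=\max(c,0)$. The \emph{span} of a function is its maximum minus its minimum. A distribution written in place of an action denotes an expectation. For $h:\bX\times A\times B\to\Real$, let
\[
 \val h(\bx)=\max_{\mu}\min_b h(\bx,\mu,b),\qquad \low h(\bx)=\min_{a,b}h(\bx,a,b),
\]
where $\mu$ ranges over distributions on $A$. These are the value and the smallest entry of the matrix game $h(\bx,\cdot,\cdot)$.

\subsection{Values and their approximation}

Policies $\pi$ of the agent and $\psi$ of the opponent are stationary and may be randomized. They are used to state the assumptions; the actual opponent need not follow one. The game is \emph{unichain} if every pair of deterministic policies induces a Markov chain with one recurrent class. The same then holds for randomized play, because a set that is closed under a randomized rule is closed under any deterministic selection from its support.

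In a unichain game each pair $(\pi,\psi)$ has a unique stationary state distribution $d^{\pi,\psi}$. It also has a unique \emph{gain} $\rho=\rho(\pi,\psi)$ and \emph{differential action-value function} $Q=Q^{\pi,\psi}$ satisfying
\begin{equation}\label{e:poisson}
 Q(z)+\rho=R(z)+\sum_{\by}P(\by\mid z)\,Q(\by,\pi(\by),\psi(\by)),\qquad \min_z Q(z)=0.
\end{equation}
The gain is the mean reward under $d^{\pi,\psi}$ \cite[Chapter 8]{P94}.

\begin{asm}[Realizability]\label{a:real}
The game is unichain. The agent knows $D\ge1$, $\xi\ge0$ and a finite class $\cF$ of functions $\bX\times A\times B\to[0,D]$ such that, for every pair $(\pi,\psi)$, some $f\in\cF$ has $\|Q^{\pi,\psi}-f\|_\infty\le\xi$.
\end{asm}

Nothing is required of the Bellman backups of members of $\cF$. An infinite class can be replaced by a finite max-norm cover, whose radius is added to $\xi$.

\subsection{Coverage}

The agent can draw independent states from a distribution $\nu$. It cannot move the game to them.

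\begin{defn}
The \emph{security level} of $\pi$ is $\rho(\pi)=\min_\psi\rho(\pi,\psi)$. The policy $\pi$ is \emph{$C$-covered} if $d^{\pi,\psi}(\bx)\le C\nu(\bx)$ for all $\bx$ and $\psi$. In both places $\psi$ ranges over deterministic policies.
\end{defn}

Coverage is not required for other policies of the agent, or for the transient path from the initial state.

\section{Related literature}\label{s:lit}

\subsection{Learning in MDPs with function approximation}

We group the closest results by the access they need.

\textbf{Resets.} Conservative policy iteration \cite{KL02} and policy search by dynamic programming \cite{BKNS03} compete with any covered policy, given rollouts that start from $\nu$ and a sufficiently rich class. The limits of this protocol are studied in \cite{KLS25,L26}.

\textbf{Unlabeled states.} The closest work is that of Song, Bagnell and Singh \cite{SBS24}, who replace resets by a sample of states in episodic MDPs. Besides realizability of the values of all deterministic policies, they use a completeness condition and \emph{admissibility}, which says that a policy in the class generates the sample. They give evidence, short of a lower bound, that the problem is hard without admissibility. Theorem~\ref{t:main} removes both conditions, provided the values of randomized policies are realizable too. Its dependence on $\epsilon$ is worse than their $\epsilon^{-2}$.

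\textbf{No side information.} Weisz, Gy\"orgy and Szepesv\'ari \cite{WGS23} learn episodic MDPs in which all action-value functions are linear in known features. Xie et al.\ \cite{XFBJK23} allow general classes, but assume completeness and the existence of one distribution covering all policies. On a single trajectory, \textsc{Politex} \cite{AY19a} works with the differential values of all policies, as we do. Its linear version needs these policies to excite all features, or else a given exploratory policy \cite{AY19b}.

\subsection{Learning in stochastic games}

R-max \cite{BT02} and the method of Wei, Hong and Lu \cite{WHL17} treat average-reward games that are tabular and have observed opponent actions. Tian et al.\ \cite{TWYS21} allow an unobserved opponent in tabular episodic games. Appel and Kosoy \cite{AK25} give a general model-based theory for such adversaries and apply it to tabular episodic problems. Jin, Liu and Yu \cite{JLY22} use general value classes, with episodes, observed actions, completeness and a bounded eluder-type dimension. Our coverage condition is a one-player version of the unilateral concentration that Cui and Du \cite{CD22} introduced for labeled offline data.

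\subsection{Sources of the techniques}

Our weight update is the linear rule of \cite{CMS07}. We use it with experts that may abstain \cite{FSSW97} and with importance weights as in \cite{ACFS02}. Hypotheses that bet on their own promises appear in \cite{ODC23}, and a weight bonus for optimistic hypotheses in \cite{Z22}. Using unlabeled points to decide where predictions must be reliable is the idea of \cite{GKKM20}. The observation that randomized policies can be tuned to realize auxiliary functions comes from \cite{WGS23}, and Lemma~\ref{l:witness} is a fixed-point version of it.

\section{Building blocks of OQL}\label{s:blocks}

Given $C\ge1$, $\epsilon\in(0,1]$ and $\delta\in(0,1)$, the parameters are
\begin{equation}\label{e:param}
\begin{gathered}
 H=\Bigl\lceil \frac{13D}{\epsilon}\Bigr\rceil,\qquad
 \gamma=1-\frac1H,\qquad
 \Lambda=\ln\frac{3(H^2+1)|\cF|}{\delta},\qquad
 N=\Bigl\lceil\frac{48CH^2\Lambda}{D}\Bigr\rceil,\\
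 \alpha=\frac\Lambda N,\qquad
 \eta=\frac1{100|A|DH^2},\qquad
 \kappa=2\xi+\frac{6D}H,\qquad
 T_0=600|A|H^3N.
\end{gathered}
\end{equation}
The discount $\gamma$ is internal to the algorithm.

\subsection{Hypotheses and prices}

A \emph{hypothesis} is a function $h=c+f$ with $f\in\cF$ and $c\in\{0,\frac1H,\frac2H,\dots,H\}$. The number $c/H$ is its guess of the gain. The set $\cH$ of hypotheses has at most $(H^2+1)|\cF|$ members. Each takes values in $[0,2H]$ and has span at most $D$.

The strategy $\mu_h(\cdot\mid\bx)$ follows a fixed maximin strategy of $h(\bx,\cdot,\cdot)$ with probability $1-1/H$, and is uniform otherwise. Hence
\begin{equation}\label{e:mu}
 \mu_h(a\mid\bx)\ge\frac1{|A|H},\qquad h(\bx,\mu_h,b)\ge\val h(\bx)-\frac DH\qquad\text{for all }a,b.
\end{equation}

The agent keeps positive weights $w(h)$, and $p$ denotes the normalized weights. The \emph{price} of a state is
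\begin{equation}\label{e:price}
 V(\bx)=\max\bigl\{v:\ p\{h:\val h(\bx)\ge v\}\ge\alpha\bigr\}.
\end{equation}
The hypotheses with $\val h(\bx)\ge V(\bx)$ are the \emph{backers} of $\bx$. They are of two kinds:
\[
 I(\bx)=\{h:\low h(\bx)>V(\bx)\},\qquad J(\bx)=\{h:\low h(\bx)\le V(\bx)\le\val h(\bx)\}.
\]
A member of $I(\bx)$ predicts more than the price whatever is played. A member of $J(\bx)$ predicts at least the price if its own maximin strategy is played. The maximum in \eqref{e:price} equals $\val h(\bx)$ for some $h$, so $J(\bx)$ is never empty.

\subsection{Fake experience}

A \emph{cell} is a pair $(\bx,j)$ with $1\le j\le N$. It stands for the statement that $\bx$ is worth at least $\ell_j=2Hj/N$. A hypothesis \emph{claims} the cell if $\val h(\bx)\ge\ell_j$. The cell is \emph{unsupported} if its claimants have $p$-mass below $\alpha$, which is the same as $V(\bx)<\ell_j$. We fix an order on the cells in advance.

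At initialization the agent draws a Poisson number of cells with mean $N$. The draws are independent, with $\bx\sim\nu$ and $j$ uniform. The set $\cE$ of distinct cells drawn is its fake experience. When a cell of $\cE$ becomes unsupported, it is replayed: the weights of its claimants are doubled. Each cell is replayed at most once.

\section{Learning with optimistic fake experience}\label{s:main}

\subsection{The algorithm}

Time is cut into blocks of $H$ steps, and $p$ and $V$ are fixed within a block. Each block starts in the state where the previous one ended. We number the steps of a block $t=1,\dots,H$.

In state $\bx_t$ the agent draws $h$ from $p$ conditioned on $J(\bx_t)$, and then $a_t$ from $\mu_h(\cdot\mid\bx_t)$. Let $\mu_t$ be the resulting distribution of $a_t$. Each hypothesis receives a \emph{stake} in this step. Starting from $s_0=0$,
\begin{equation}\label{e:stake}
 s_t(h)=\begin{cases}
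 s_{t-1}(h)+\lambda_t\,(1-s_{t-1}(h))_+,&h\in I(\bx_t),\\
 \lambda_t\,\mu_h(a_t\mid\bx_t)/\mu_t(a_t),&h\in J(\bx_t),\\
 0,&\text{otherwise}.
 \end{cases}
\end{equation}
Here $\lambda_t\in[0,1]$ is chosen so that $\sum_hp(h)s_t(h)=\alpha$. It exists and does not depend on $a_t$ (Lemma~\ref{l:basic}). The temporal difference of a step and the \emph{profit} of $h$ in the block are
\begin{equation}\label{e:profit}
\begin{aligned}
 \Delta_t&=r_t+\gamma V(\bx_{t+1})-V(\bx_t),\\
 \Gamma(h)&=\sum_{t=1}^Hs_t(h)(\Delta_t+\kappa)+2D\,s_H(h).
\end{aligned}
\end{equation}
None of these quantities uses the opponent's action.

\begin{algorithm}[ht]
\caption{Optimistic quantile learning.}
\begin{algorithmic}
\STATE \textbf{input:} $\cF$, $D$, $\xi$, $C$, $\epsilon$, $\delta$, and a source of states from $\nu$
\STATE \textbf{initialization:} $w(h):=1$ for all $h\in\cH$; draw $\cE$
\REPEAT
 \WHILE{some cell of $\cE$ is unsupported and has not been replayed}
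  \STATE replay the first such cell, doubling the weights of its claimants
 \ENDWHILE
 \STATE fix $p$ and $V$; play $H$ steps, computing the stakes \eqref{e:stake}
 \STATE $w(h):=w(h)\,(1+\eta\Gamma(h))$ for all $h\in\cH$
\UNTIL{$T_0$ steps have been played}
\end{algorithmic}
\end{algorithm}

Prices are evaluated only at visited and sampled states, and each evaluation solves $|\cF|$ matrix games. Given access to the members of $\cF$, the cost per step is polynomial in $|\cF|$, $|A|$, $|B|$, $H$ and $N$. No planner is called.

\subsection{Analysis}

\begin{thm}\label{t:main}
Suppose that Assumption~\ref{a:real} holds and that OQL is run with the parameters \eqref{e:param}, against any opponent that does not see its random draws. With probability at least $1-\delta$, the algorithm uses at most
\[
 2N=O\Bigl(\frac{CD}{\epsilon^2}\log\frac{2D|\cF|}{\epsilon\delta}\Bigr)
\]
unlabeled states, and for every $C$-covered policy $\pi$ and every $T\le T_0$,
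\[
 \sum_{t=1}^Tr_t\ \ge\ T\bigl(\rho(\pi)-3\xi\bigr)-\epsilon T_0 .
\]
In particular, the average reward is at least $\rho(\pi)-3\xi-\epsilon$ after
\[
 T_0=O\Bigl(\frac{C|A|D^4}{\epsilon^5}\log\frac{2D|\cF|}{\epsilon\delta}\Bigr)
\]
steps.
\end{thm}

\begin{cor}\label{c:regret}
Under the same conditions, for any given $T$ there is a choice of $\epsilon$ such that, with probability at least $1-\delta$, every $C$-covered $\pi$ satisfies
\[
 T\rho(\pi)-\sum_{t=1}^Tr_t\le3\xi T+O\Bigl(\bigl(C|A|D^4\log\tfrac{2DT|\cF|}\delta\bigr)^{1/5}\,T^{4/5}\Bigr).
\]
\end{cor}

The proof compares the total weight with the weight of one hypothesis, which is chosen in hindsight. We outline its four steps here.

\subsubsection{Overpricing destroys weight}
The total stake is the same at every step, so the temporal differences telescope. The total weight falls when the rewards of a block are clearly below the rate $V/H$ that the prices promise. Replays add little, since each doubles less than an $\alpha$ fraction of the weight.

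\subsubsection{One hypothesis survives}
The optimal value function is the wrong candidate. It may back a step into a region where few others expect reward, and it loses when the price drops there.

Instead, let $V$ be the pointwise minimum of all prices used. We find a policy pair whose own value $u$, averaged over its actions, is as close to $V$ as the matrix $u(\bx,\cdot,\cdot)$ allows in every state. Its value at the next state then exceeds the price only when \emph{every} entry of that matrix does. In that case the first line of \eqref{e:stake} lets the hypothesis keep its stake, and it recovers the loss whatever the players do. This argument replaces Bellman completeness.

\subsubsection{Fake experience protects it}
The weight of a hypothesis grows exponentially in the $\nu$-average amount by which prices have fallen below its predictions. The prices depend on the sample in a complicated way, but uniform convergence is not needed. A cell has no influence on the run until it becomes unsupported, so its membership in $\cE$ can be revealed at that moment.

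\subsubsection{The prices are optimistic}
If that average shortfall is small, coverage gives $V/H\gtrsim\rho(\pi)$ on a stationary distribution of $\pi$. Prices have span at most $D$, so the same holds wherever the agent is. If the shortfall is large, then the surviving hypothesis is heavy, and the total weight can be that large only if the rewards were high.

\subsection{Special cases}

Let $\bX$ be a product of $m$ variables with $n$ values each, as in \cite{SL09}. Suppose that every $Q^{\pi,\psi}$ is at most $D$ and is within $\xi$ of a sum of $K$ tables. Each table has entries in $[-D,D]$ and depends on the two actions and on $m_f$ variables. Rounding the entries and clipping the sums to $[0,D]$ gives a class with error $\xi+\epsilon$ and
\[
 \log|\cF|=O\bigl(Km_f\log m+Kn^{m_f}|A||B|\log(2KD/\epsilon)\bigr).
\]
The scopes may be unknown and may vary with the policies, and the transitions need not factor. The covering sample is still required.

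An episodic MDP becomes unichain if we add a step counter to the state and return to a fixed start state after each episode. Its differential action value is the episodic one, minus $\rho$ times the number of remaining steps, plus a constant. Discretizing these two scalars turns a class of episodic values into a class satisfying Assumption~\ref{a:real}. Taking $\nu$ to be the average of the per-step sampling distributions gives the consequence for \cite{SBS24} stated in Section~\ref{s:lit}.

\subsection{Coverage of equilibrium play is not enough}

The next example shows that the sample cannot be dispensed with, and that it must account for deviations of the opponent.

\begin{prop}
For every $n\ge2$ and $\xi\in(0,1)$ there are $2^n$ games with $|A|=|B|=2$ and the following properties. They satisfy Assumption~\ref{a:real} with $D=2n$ and a common class with $\log|\cF|=O(n\log(n/\xi))$. Each has an equilibrium pair with gain at least $1/6$, and these pairs have a common stationary distribution $\nu$. For any agent, even one that knows $\nu$, and any $T$, there is a game in the family and a stationary opponent for which the probability of any reward in the first $T$ steps is at most $T2^{-n}$.
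\end{prop}

\begin{proof}
The games are indexed by $\theta\in\{0,1\}^n$. In the start state, which pays nothing, the opponent picks one of two routes. Both take $2n$ further steps and lead back to the start. The first pays $1/4$ per step. On the second, the agent spells a string $y\in\{0,1\}^n$ in $n$ unpaid steps. It then receives $1$ in each of $n$ steps if $y=\theta$, and $0$ otherwise. The state records the position on the route and the bits spelled.

The games are unichain. Spelling $\theta$ and picking the first route form an equilibrium with gain $n/(4n+2)\ge 1/6$, and its stationary distribution does not depend on $\theta$.

Up to normalization, $Q^{\pi,\psi}$ is the expected reward until the next return to the start, minus $\rho$ times the number of steps until then. Both terms lie in $[0,n]$. The function is determined by $\theta$, by $\rho$, and by the $n$ probabilities of completing $\theta$ from its proper prefixes. It is $O(n)$-Lipschitz in these $n+1$ numbers, so a grid gives $\cF$.

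Let $\theta$ be uniform and let the opponent always pick the second route. Until the agent spells $\theta$, it sees what it would see if no string were rewarded. It tries at most $T$ strings, so it succeeds with probability at most $T2^{-n}$.
\end{proof}

\section{Discussion}

Under Assumption~\ref{a:real}, unlabeled states can take the place of both the tables of R-max and FOIM and the resets of policy search. What remains of the loss is $3\xi$, and this is the right order. To see this, let each state be drawn afresh and uniformly from a very large set. In each state, let one of two actions, chosen at random in advance, pay $\xi$ and the other nothing. Then $\cF=\{0\}$ and $C=1$ are valid, and any agent loses $\xi/2$ per step in expectation until states repeat.

The result falls short of the aim of \cite{SL09} in one main respect. OQL enumerates $\cF$, so it does not run in polynomial time for exponentially large classes such as the factored class above. It also needs bounds on $C$, $D$ and $\xi$, and it is tuned to the length of the run. We do not claim that the exponent of $\epsilon$ is optimal.

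\appendix

\section{The proof of Theorem~\ref{t:main}}

If $\xi>1/3$, the reward inequality is trivial. We therefore assume $\xi\le1/3$, which gives $\kappa<2$. Put $M=|A|H$, so that $\eta=1/(100DHM)$. We write $V_k$ and $\Gamma_k$ for the price and the profit in block $k$. Note that $|\cH|e^{-\Lambda}\le\delta/3$.

\subsection{General lemmas}

\begin{lem}[Ville's inequality]\label{l:ville}
A nonnegative supermartingale that starts at $1$ ever exceeds $e^\Lambda$ with probability at most $e^{-\Lambda}$.
\end{lem}

\begin{lem}\label{l:basic}
In every block the following hold.
\begin{enumerate}
\item[(a)] $V$ takes values in $[0,2H]$ and has span at most $D$.
\item[(b)] There is a unique $\lambda_t\in[0,1]$ with $\sum_hp(h)s_t(h)=\alpha$. It does not depend on $a_t$, and $0\le s_t(h)\le M$.
\item[(c)] If $G:\bX\to[0,2H]$ has span at most $D$, $r\in[0,1]$ and $c\in[0,2]$, then $|r+\gamma G(\by)-G(\bx)+c|\le4D$ for all $\bx,\by$.
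\item[(d)] The weights stay positive. A replay multiplies the total weight by at most $1+\alpha$. The update at the end of the block multiplies it by exactly
\[
 1+\eta\alpha\Bigl(\sum_{t=1}^H\Delta_t+H\kappa+2D\Bigr).
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) $V(\bx)$ is one of the numbers $\val h(\bx)$. Every $h$ has $\val h(\by)\ge\val h(\bx)-D$, so $V(\by)\ge V(\bx)-D$.

(b) Write $I$ and $J$ for the two sets at $\bx_t$. By the definition of $\mu_t$, we have $\sum_{h\in J}p(h)\mu_h(a\mid\bx_t)/\mu_t(a)=p(J)$ for every $a$. Hence
\[
 \sum_hp(h)s_t(h)=\sum_{h\in I}p(h)s_{t-1}(h)+\lambda_t\Bigl[\sum_{h\in I}p(h)(1-s_{t-1}(h))_++p(J)\Bigr].
\]
This does not involve $a_t$ and is strictly increasing in $\lambda_t$. At $\lambda_t=0$ it is at most $\alpha$, by induction on $t$. At $\lambda_t=1$ it is at least $p(I)+p(J)\ge\alpha$. Stakes on $J$ are at most $M$ by \eqref{e:mu}, and stakes on $I$ are at most $\max(s_{t-1}(h),1)$.

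(c) The expression equals $r+c+\gamma(G(\by)-G(\bx))-G(\bx)/H$, which lies in $[-D-2,D+3]$.

(d) By (a)--(c), $|\Gamma(h)|\le6DHM$, so $|\eta\Gamma(h)|<1$. A replay doubles less than an $\alpha$ fraction of the weight. The last claim follows by averaging \eqref{e:profit} under $p$ and using (b).
\end{proof}

\subsection{A sound hypothesis}

\begin{defn}
A hypothesis $h$ is \emph{sound} for $V:\bX\to\Real$ if, pointwise,
\[
 h\le R+\gamma P\max(V,\low h)+2\xi+4D/H .
\]
\end{defn}

A hypothesis that is sound for $V$ is also sound for every $V'\ge V$.

\begin{lem}\label{l:witness}
For every $V:\bX\to\Real$ there are a function $u$ and a hypothesis $h\in\cH$ such that $h$ is sound for $V$,
\[
 \|h-u\|_\infty\le\xi+D/H,\qquad\text{and}\qquad u\ge R+\gamma P\min(V,\val u).
\]
\end{lem}

\begin{proof}
Let $\Sigma$ be the compact convex set of maps $\sigma$ from states to distributions on $A\times B$. Each $\sigma$ induces a chain with one recurrent class. So \eqref{e:poisson}, with $\sigma$ in place of $(\pi,\psi)$, has a unique solution $(\rho_\sigma,Q_\sigma)$. This solution is continuous in $\sigma$. Indeed, fixing one entry of $Q$ to zero gives a nonsingular linear system with continuous coefficients, and subtracting the minimum preserves continuity.

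Put $u_\sigma=H\rho_\sigma+Q_\sigma$. Let $U_\sigma(\bx)$ be the point closest to $V(\bx)$ in the interval
\[
 \bigl[\min_{a,b}u_\sigma(\bx,a,b),\ \max_{a,b}u_\sigma(\bx,a,b)\bigr].
\]
The correspondence
\[
 \sigma\mapsto\{\sigma'\in\Sigma:\ u_\sigma(\bx,\sigma'(\bx))=U_\sigma(\bx)\text{ for all }\bx\}
\]
has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $\sigma$. Write $u,U,\rho,Q$ for the objects at this point. Since $\val u(\bx)$ lies in the interval above,
\begin{equation}\label{e:clip}
 \min(V,\val u)\le U\le\max(V,\low u).
\end{equation}

We now replace $\sigma$ by independent play. The map $(\mu,\mu')\mapsto u(\bx,\mu,\mu')$ is continuous on the connected set of pairs of mixed actions, and it attains both ends of the interval. So there is a pair $(\pi,\psi)$ with
\[
 u(\bx,\pi(\bx),\psi(\bx))=U(\bx)=u(\bx,\sigma(\bx))\qquad\text{for all }\bx.
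\]
Then $(\rho,Q)$ solves \eqref{e:poisson} for this pair, and so $Q=Q^{\pi,\psi}$. By Assumption~\ref{a:real}, some $f\in\cF$ is within $\xi$ of $Q$. In particular $0\le Q\le2D$. Round $H\rho\in[0,H]$ down to a multiple $c$ of $1/H$, and put $h=c+f$. Then $\|h-u\|_\infty\le\xi+D/H$.

Let $q(\bx)=Q(\bx,\sigma(\bx))$. Then $U=H\rho+q$ and $R+Pq=Q+\rho$, so
\[
 R+\gamma PU=R+(H-1)\rho+Pq-\frac{Pq}H=u-\frac{Pq}H .
\]
Hence $0\le u-(R+\gamma PU)\le2D/H$. The left halves of this inequality and of \eqref{e:clip} give the lower bound on $u$. The right halves give
\[
 h\le R+\gamma P\max(V,\low u)+\xi+3D/H\le R+\gamma P\max(V,\low h)+2\xi+4D/H. \qedhere
\]
\end{proof}

\subsection{Sound hypotheses keep their weight}

\begin{lem}\label{l:trade}
With probability at least $1-\delta/3$, the following holds for all $h\in\cH$ and all $K$. If $h$ is sound for $V_1,\dots,V_K$, then
\[
 \prod_{k=1}^K(1+\eta\Gamma_k(h))\ge e^{-\Lambda}.
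\]
\end{lem}

\begin{proof}
Fix $h$. Condition on $\cE$ and on everything before the first step of a block, and suppose that $h$ is sound for the price $V$ of this block. We show that
\begin{equation}\label{e:goal}
 \E\bigl[(1+\eta\Gamma(h))^{-1}\bigr]\le1 .
\end{equation}
This is enough. The product of these reciprocals, stopped before the first block in which $h$ is not sound, is then a supermartingale. Lemma~\ref{l:ville} and a union bound over $\cH$ finish the proof.

Write $s_t=s_t(h)$ and $G=\max(V,\low h)$, and let
\[
 Y_t=r_t+\gamma G(\bx_{t+1})-G(\bx_t)+\kappa-D/H .
\]
The function $G$ has span at most $D$, so $|Y_t|\le4D$ by Lemma~\ref{l:basic}(c). Let $\E_t$ condition on the past up to $\bx_t$ and also on $b_t$. Under this conditioning, $\lambda_t$ is fixed and $a_t$ has law $\mu_t$.

\smallskip\noindent\textbf{Statement 1.} $\E_t[s_tY_t]\ge0$.

By soundness and the choice of $\kappa$,
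\[
 \E_t[Y_t\mid a_t]\ge h(\bx_t,a_t,b_t)-G(\bx_t)+D/H .
\]
If $h\in I(\bx_t)$, then $G(\bx_t)=\low h(\bx_t)$, and the right side is nonnegative for every $a_t$. If $h\in J(\bx_t)$, then $G(\bx_t)=V(\bx_t)$, and by \eqref{e:stake} and \eqref{e:mu},
\[
 \E_t[s_tY_t]\ge\lambda_t\bigl(h(\bx_t,\mu_h,b_t)-V(\bx_t)+D/H\bigr)\ge\lambda_t\bigl(\val h(\bx_t)-V(\bx_t)\bigr)\ge0 .
\]
In the remaining case $s_t=0$.

\smallskip\noindent\textbf{Statement 2.} $\Gamma(h)\ge\sum_ts_t(Y_t+D/H)$.

Let $g=G-V=(\low h-V)_+$ and $g_t=g(\bx_t)-\min_{\bx}g(\bx)$. The span of $g$ is at most $2D$, so $0\le g_t\le2D$. Since $g\ge0$,
\[
 \Delta_t+\kappa=Y_t+D/H+g(\bx_t)-\gamma g(\bx_{t+1})\ge Y_t+D/H+g_t-g_{t+1}.
\]
For $t\le H$, if $g_t>0$ then $h\in I(\bx_t)$, and so $s_t\ge s_{t-1}$. Therefore
\[
 \sum_{t=1}^Hs_t(g_t-g_{t+1})=\sum_{t=1}^H(s_t-s_{t-1})g_t-s_Hg_{H+1}\ge-2Ds_H .
\]
The last term of $\Gamma(h)$ in \eqref{e:profit} cancels this, which proves the statement.

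\smallskip
Let $s=\sum_ts_t\le HM$ and
\[
 Z=\sum_{t=1}^H\bigl(s_tY_t-\E_t[s_tY_t]\bigr)+\frac DHs .
\]
The two statements give $\Gamma(h)\ge Z$. Also $|Z|\le9DHM$, so $|\eta Z|\le1/2$. We have $\E Z=(D/H)\E s$. Martingale differences are orthogonal and $s_t^2\le Ms_t$, so
\[
 \E Z^2\le2\cdot16D^2M\,\E s+2\frac{D^2}{H^2}HM\,\E s\le34D^2M\,\E s .
\]
Finally, $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/2$. Hence
\[
 \E\bigl[(1+\eta\Gamma(h))^{-1}\bigr]\le\E\bigl[(1+\eta Z)^{-1}\bigr]\le1-\eta\,\E s\,\Bigl(\frac DH-68\eta D^2M\Bigr).
\]
Since $68\eta D^2M=0.68D/H$, this proves \eqref{e:goal}.
\end{proof}

\subsection{From fake experience to weight}

Let $n_K(h)$ be the number of times that $w(h)$ has been doubled before the first step of block $K$. Define the \emph{shortfall}
\[
 S_K(h)=\sum_{\bx}\nu(\bx)\Bigl(\val h(\bx)-\min_{k\le K}V_k(\bx)\Bigr)_+ .
\]

\begin{lem}\label{l:fake}
With probability at least $1-\delta/3$, for all $h\in\cH$ and all $K$,
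\[
 n_K(h)\ln2\ \ge\ \frac{N}{8H}S_K(h)-\frac14-\Lambda .
\]
\end{lem}

\begin{proof}
By Poisson splitting, the cells belong to $\cE$ independently, and $(\bx,j)$ does so with probability $1-e^{-\nu(\bx)}$.

We run the replay loop in an equivalent form. Initially all cells, in $\cE$ or not, are closed. While some closed cell is unsupported, open the first such cell and check whether it belongs to $\cE$. If it does, double the weights of its claimants. Opening a cell outside $\cE$ changes no weight. So this procedure performs the same doublings as OQL, in the same order.

In this form, the weights and the play depend on $\cE$ only through the cells opened so far. Here we use that the opponent does not see the sample. Thus the next cell to be opened is determined by the play and by the earlier openings. Given these, it belongs to $\cE$ with its original probability.

Fix $h$ and consider a process that starts at $1$. Whenever a cell $(\bx,j)$ claimed by $h$ is opened, the process is multiplied by $e^{\nu(\bx)/4}$, and also by $1/2$ if the cell is in $\cE$. Since $1-e^{-y}\ge y/2$ on $[0,1]$, the conditional mean of the factor is
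\[
 e^{\nu(\bx)/4}\Bigl(1-\frac{1-e^{-\nu(\bx)}}2\Bigr)\le e^{\nu(\bx)/4}\Bigl(1-\frac{\nu(\bx)}4\Bigr)\le1 .
\]
By Lemma~\ref{l:ville} and a union bound, with probability at least $1-\delta/3$ we have, for all $h$ and $K$,
\begin{equation}\label{e:opened}
 n_K(h)\ln2\ge\frac14\sum\nu(\bx)-\Lambda .
\end{equation}
The sum runs over the cells $(\bx,j)$ that $h$ claims and that are open at the first step of block $K$.

When the loop of block $k$ ends, every cell with $\ell_j>V_k(\bx)$ is open, and it stays open. So the sum includes every cell with $\min_{k\le K}V_k(\bx)<\ell_j\le\val h(\bx)$. For each $\bx$, the number of these is at least
\[
 \frac N{2H}\Bigl(\val h(\bx)-\min_{k\le K}V_k(\bx)\Bigr)_+-1 .
\]
Substituting into \eqref{e:opened} gives the claim.
\end{proof}

\subsection{The prices are optimistic}

\begin{lem}\label{l:opt}
In every run and for every $K$, there is an $h\in\cH$ that is sound for $V_1,\dots,V_K$ and satisfies
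\[
 \frac{V_k(\bx)}H\ge\rho(\pi)-\xi-\frac{2D}H-C\,S_K(h)
\]
for all $k\le K$, all states $\bx$ and all $C$-covered $\pi$.
\end{lem}

\begin{proof}
Apply Lemma~\ref{l:witness} to $V=\min_{k\le K}V_k$. The resulting $h$ is sound for each $V_k$. Put $W=\min(V,\val u)=\val u-(\val u-V)_+$.

Given $\pi$, let $\psi(\bx)$ be an action $b$ that minimizes $u(\bx,\pi(\bx),b)$. Then
\[
 \val u(\bx)\ge u(\bx,\pi(\bx),\psi(\bx))\ge(R+\gamma PW)(\bx,\pi(\bx),\psi(\bx)).
\]
Averaging over the stationary distribution $d=d^{\pi,\psi}$ gives
\[
 \E_dW+\E_d(\val u-V)_+\ge\rho(\pi)+\gamma\E_dW .
\]
We have $\val u\le\val h+\xi+D/H$ and $d\le C\nu$, so $\E_d(\val u-V)_+\le\xi+D/H+CS_K(h)$. Therefore
\[
 \frac{\E_dV}H\ge\frac{\E_dW}H\ge\rho(\pi)-\xi-\frac DH-C\,S_K(h).
\]
By Lemma~\ref{l:basic}(a), $V_k(\bx)\ge\E_dV_k-D\ge\E_dV-D$, and the claim follows.
\end{proof}

\subsection{Comparing the weights}

A Poisson variable with mean $N$ exceeds $2N$ with probability at most $(e/4)^N\le e^{-N/3}\le\delta/3$. So with probability at least $1-\delta$, at most $2N$ states are drawn and the conclusions of Lemmas~\ref{l:trade} and~\ref{l:fake} hold. We work on this event. Both lemmas hold for all hypotheses at once, so we may choose one after seeing the run.

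Fix a $C$-covered $\pi$, and first let $T=KH\le T_0$. Take $h$ from Lemma~\ref{l:opt} and write $S=S_K(h)$. In each block $k\le K$,
\begin{align*}
 \sum_{t=1}^H\Delta_t&=\sum_{t=1}^Hr_t+V_k(\bx_{H+1})-V_k(\bx_1)-\frac1H\sum_{t=1}^HV_k(\bx_{t+1})\\
 &\le\sum_{t=1}^Hr_t+3D-H\bigl(\rho(\pi)-\xi-CS\bigr).
\end{align*}
Adding $H\kappa+2D=2H\xi+8D$ gives
\[
 \sum_{t=1}^H\Delta_t+H\kappa+2D\le\sum_{t=1}^Hr_t-H\Bigl(\rho(\pi)-3\xi-\frac{11D}H-CS\Bigr).
\]
From here on we number the steps from the start of the run, and put
\[
 L=T\Bigl(\rho(\pi)-3\xi-\frac{11D}H\Bigr)-\sum_{t=1}^Tr_t .
\]
The initial total weight is $|\cH|\le e^\Lambda$. There are at most $2N$ replays, and $2N\alpha=2\Lambda$. By Lemma~\ref{l:basic}(d) and $\ln(1+y)\le y$, the weights after block $K$ satisfy
\[
 \ln\sum_{h'}w(h')\le3\Lambda+\eta\alpha\,(CTS-L).
\]
On the other hand, Lemmas~\ref{l:trade} and~\ref{l:fake} give
\[
 \ln w(h)\ge\frac{NS}{8H}-\frac14-2\Lambda .
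\]
Since $w(h)\le\sum_{h'}w(h')$ and $\Lambda\ge1$,
\[
 \eta\alpha L\le6\Lambda+S\Bigl(\eta\alpha CT-\frac N{8H}\Bigr).
\]
By \eqref{e:param}, $\eta\alpha CT_0=6CH\Lambda/D\le N/(8H)$, so the last term is not positive. Hence $L\le6N/\eta=DT_0/H$, and
\[
 T(\rho(\pi)-3\xi)-\sum_{t=1}^Tr_t\le\frac{12DT_0}H .
\]
For general $T\le T_0$, an incomplete last block adds at most $H\le DT_0/H$ to the left side. Since $13D/H\le\epsilon$, Theorem~\ref{t:main} follows. \qed

\begin{proof}[Proof of Corollary~\ref{c:regret}]
Regard $T_0=\Theta(C|A|H^5\Lambda/D)$ as a function of $H$. Take the smallest integer $H\ge13D$ with $T_0\ge T$, and set $\epsilon=13D/H$. Then $\Lambda=O(\log(2DT|\cF|/\delta))$.

If $H=\lceil13D\rceil$, then $T=O(C|A|D^4\Lambda)$, and the claim follows because the regret is at most $T$. Otherwise $T_0=\Theta(T)$ by the minimality of $H$. Thus $\epsilon=O((C|A|D^4\Lambda/T)^{1/5})$, and the claim follows from Theorem~\ref{t:main}.
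\end{proof}

\end{document}
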